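\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{asm}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\Ball}{\textsc{Ball}}
\newcommand{\Op}{\textsc{OpBall}}
\newcommand{\Reg}{\textsc{Regret}}
\newcommand{\one}{\mathbf 1}

\title{Minimax Spectrum Regret for Koopman Spectrum Nonlinear Regulators without Exciting Initial States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
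\maketitle

\begin{abstract}
The Koopman Spectrum Nonlinear Regulator shapes a dynamical system through a cost on its Koopman operator. The known regret bound for learning it requires initial states that span the feature space in every episode, and for the spectral radius its order is $T^{1-1/(2m)}$, where $m$ is the size of the largest Jordan block. In this work, we give an algorithm for which one trajectory of two steps per episode suffices. With $d$ observables, $p$ parameter features and an $\alpha$-H\"older cost, the spectrum part of its regret has leading term $\tilde O((p(p+d)/\nu)^{\alpha/2}T^{1-\alpha/2})$, where $\nu$ grows linearly with the length of the trajectories. A lower bound matches this in $p$, $d$, $\nu$ and $T$. Moreover, we prove a Hoffman--Wielandt inequality for defective matrices, which gives $\tilde O(\sqrt T)$ regret for the spectral radius and for pole assignment for every $m$, under the same conditioning hypothesis as before.
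\end{abstract}

\section{Introduction}
A controller is often judged by properties of the closed loop as a whole, such as its stability margin or the location of its poles. The Koopman Spectrum Nonlinear Regulator (KSNR) of \citet{ohnishi} charges for these directly, by adding a cost on the Koopman operator to the usual cumulative cost. When the dynamics is unknown, this {\it spectrum cost} is never observed, and it may depend on directions that the trajectories hardly visit.

The main theorem of \citet[Theorem 4.10]{ohnishi} shows that their algorithm KS-LC$^3$ has regret $\tilde O(T^{1-\alpha/2})$ over $T$ episodes when the spectrum cost is $\alpha$-H\"older. To our knowledge it is still the best guarantee for this problem. It leaves three issues open. It requires the initial states of every episode to span the $d$-dimensional feature space, which excludes the usual setting of one trajectory per episode. It comes with no lower bound. Finally, for the spectral radius it uses $\alpha=1/m$, so that one Jordan block of size two already costs $T^{3/4}$.

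\paragraph{Our contributions.}
First, we remove the condition on initial states whenever some trajectory of each episode has at least two steps, and we sharpen the bound (Theorem \ref{thm:main}). With $p$-dimensional parameter features, H\"older constant $L$, and unit noise and excitation constants, the leading spectrum term improves, up to logarithms,
\[
\text{from}\quad L\,(pd)^{3/2}\,T^{1-\alpha/2}\qquad\text{to}\qquad L\left(\frac{p(p+d)}{\nu}\right)^{\alpha/2}T^{1-\alpha/2}.
\]
Here $\nu$ is the excitation of the initial states plus the number of non-initial transitions in an episode. No stability is assumed, and the theorem also covers $p=\infty$.
Second, we prove that the new term is minimax optimal (Theorem \ref{thm:lower}).
Lastly, we show that the spectrum is Lipschitz on each set of matrices of bounded Jordan condition number (Proposition \ref{prop:jordan}). This improves the order $T^{1-1/(2m)}$ for the spectral radius to the optimal $\sqrt T$ (Corollary \ref{cor:eig}).

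\begin{center}
\fbox{\parbox{0.95\textwidth}{\textbf{Key Takeaways.} Process noise supplies all the excitation that the spectrum cost needs, so longer episodes make this cost easier to learn. The optimal dimension dependence is attained by correlating consecutive residuals. Jordan blocks do not change the exponent of $T$, provided that optimism is confined to models as well conditioned as the true one.}}
\end{center}

\paragraph{Notation.}
We write $[n]=\{0,\dots,n-1\}$, $\|\cdot\|$ for vector and operator norms, $\|\cdot\|_\HS$ for the Hilbert--Schmidt norm, $\dagger$ for the adjoint, and $\rho$ for the spectral radius. Also, $\|x\|_U^2=\langle x,Ux\rangle$, and $e_i$ are coordinate vectors. Determinants are taken only of finite rank perturbations of the identity. The letters $c,c_0,c_1,c_\star$ denote positive absolute constants.

\section{Related work}
KS-LC$^3$ extends the LC$^3$ algorithm of \citet{kakade} for the kernelized nonlinear regulator. Later results for cumulative costs include a high probability version of that bound \citep{wagenmaker}, nearly horizon-free bounds for bounded returns \citep{wang}, and dynamic regret for tracking with Koopman embeddings \citep{pai}. None of them treats a cost on the operator itself. We take optimism and the use of an operator norm ball from \citet{kakade}. Our treatment of the cumulative cost follows their change of measure argument, applied to whole trajectories.

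That noise excites a linear system is well known in system identification \citep{simchowitz}, and \citet[Remark 4.8]{ohnishi} suggest that it might relax their assumption under additional norm bounds. Our second estimator is a one-step correction in the spirit of online debiasing \citep{deshpande,khamaru}. It uses the leverage-capped weights of \citet{he}, and its analysis uses the recursion of \citet{dani} and \citet{zhou}. The lower bounds use Assouad's method and testing between mixtures \citep{tsybakov}, together with a random coding step akin to soft covering \citep{wyner}.

The inequality of \citet{hw} for normal matrices extends to pairs of diagonalizable matrices, with the product of two condition numbers as its constant \citep[see][]{stewart,elsner}. For defective matrices, the bounds of \citet{song} and \citet{xu} have exponent $1/m$. Lipschitz stability is known for perturbations that are assumed to preserve the Jordan structure \citep[see][]{bella}. Proposition \ref{prop:jordan} makes no such assumption and involves no eigenvalue gap.

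Section \ref{sec:model} recalls the framework, and Section \ref{sec:learn} states the algorithm and the results. The main proofs are in the appendices.

\section{Koopman Spectrum Nonlinear Regulator}\label{sec:model}
\subsection{Dynamical system model}
Each parameter $\Theta$ in a set $\Pi$ determines a random dynamical system on a state space $\mathcal X$. Its Koopman operator maps an observable to the expected value of that observable one step later. We work on an invariant space spanned by $d$ real observables, collected in $\boldsymbol\phi_x\in\R^d$, and write $K(\Theta)\in\R^{d\times d}$ for the realization of the operator.

\subsection{Spectrum costs}
Let $X_0=\{(x_{0,n},H_n)\}_n$ be a finite list of initial states and positive horizons. For a single-step cost $\mathsf c\ge0$ and a spectrum cost $\Lambda:\R^{d\times d}\to[0,\infty)$, KSNR minimizes
\[
\Lambda[K(\Theta)]+J^\Theta(X_0;\mathsf c),\qquad J^\Theta(X_0;\mathsf c):=\sum_n\E\Big[\sum_{h\in[H_n]}\mathsf c(x_{h,n})\,\Big|\,\Theta,x_{0,n}\Big].
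\]

\begin{example}[Eigenvalue costs]\label{ex:eig}
List eigenvalues with algebraic multiplicity, and define the spectral distance
\[
\sd(A,A'):=\min_{\text{permutations }\pi}\Big(\sum_{i=1}^d|\lambda_i(A)-\lambda_{\pi(i)}(A')|^2\Big)^{1/2}.
\]
We call $\Lambda$ an {\it eigenvalue cost} with constant $L_0$ if $|\Lambda[A]-\Lambda[A']|\le L_0\sd(A,A')$. The stability costs $\rho(A)$ and $\max\{1,\rho(A)\}$ and the pole assignment cost $\sd(A,A^\star)$ have $L_0=1$. The cost $\sum_i|\lambda_i(A)|$ has $L_0=\sqrt d$.
\end{example}

\section{Theoretical algorithm of online KSNR and its optimality}\label{sec:learn}
In episode $t\in[T]$, an adaptive adversary reveals $X_0^t=\{(x^t_{0,n},H^t_n)\}_{n\in[N^t]}$ and $\mathsf c^t$. The learner selects $\Theta^t$ and observes $x^t_{0,n},\dots,x^t_{H^t_n,n}$ for each $n$.

\paragraph{Algorithm evaluation.}
Performance is measured as in \citet{ohnishi}:
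\[
\Reg_T:=\sum_{t\in[T]}\Big(\Lambda[K(\Theta^t)]+\sum_{n\in[N^t]}\sum_{h\in[H^t_n]}\mathsf c^t(x^t_{h,n})-\min_{\Theta\in\Pi}\big\{\Lambda[K(\Theta)]+J^\Theta(X_0^t;\mathsf c^t)\big\}\Big).
\]

\subsection{Models and algorithms}
The first two assumptions are the model of \citet[Assumptions 1--3 and Lemma 4.3]{ohnishi}. We express them in the coordinates $z=\boldsymbol\phi_x/\sigma$, where $\sigma>0$ is the known noise level.

\begin{asm}\label{a:model}
There are a separable Hilbert space $\mathcal H'$ of dimension $p\le\infty$, known linear maps $\Psi(\Theta):\R^d\to\mathcal H'$, and an unknown linear map $M^\star:\R^d\to\mathcal H'$ with a known bound $\|M^\star\|\le B$, such that $K(\Theta)=\Psi(\Theta)^\dagger M^\star$ and
\[
z^t_{h+1,n}=K(\Theta^t)z^t_{h,n}+\epsilon^t_{h,n}.
\]
Every transition draws a fresh, independent noise $\epsilon^t_{h,n}\sim\mathcal N(0,I_d)$.
\end{asm}

\begin{asm}\label{a:cost}
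Each $\mathsf c^t$ is a known nonnegative function of $z$.
\end{asm}

We can therefore define $J^\Theta(X_0;M;\mathsf c^t)$ as the expected cumulative cost when $M$ replaces $M^\star$.

Algorithm \ref{alg} keeps two confidence sets. The first, $\Ball^t$, is the least squares ellipsoid, whose squared radius is about $pd$. The second, $\Op^t$, is an operator norm ball whose squared radius is only about $p+d$. It is built from {\it probes}, which are nearly unbiased observations of the whole matrix $K(\Theta^t)$. Given consecutive states $z,z',z''$ and an estimate $\bar K$, the probe is
\begin{equation}\label{eq:probe}
Y=\bar K+(z''-\bar Kz')(z'-\bar Kz)^\top.
\end{equation}
The residual $z'-\bar Kz$ is close to the noise, and this noise enters the next residual through $K-\bar K$. Appendix \ref{app:def} gives the precise definitions.

The algorithm plans with a known cost $\hat\Lambda:\R^{d\times d}\to[0,\infty]$. Except in Corollary \ref{cor:eig}, one may take $\hat\Lambda=\Lambda$. As in earlier work, an oracle solves the minimization in line 3. If the feasible set is empty, any parameter is played.

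\begin{algorithm}[t]
\caption{Optimistic KSNR with residual probes}\label{alg}
\begin{algorithmic}[1]
\Require $\Pi$, $\Psi$, $B$, $T$; planning cost $\hat\Lambda$; constants $H,\nu$ of Assumption \ref{a:exc}
\For{$t=0,\dots,T-1$}
\State Receive $X_0^t$ and $\mathsf c^t$.
\State Let $(\Theta^t,\hat M^t)$ minimize $\hat\Lambda[\Psi(\Theta)^\dagger M]+J^\Theta(X_0^t;M;\mathsf c^t)$ over $\Theta\in\Pi$, $M\in\Ball^t\cap\Op^t$.
\State Play $\Theta^t$ and observe the trajectories.
\State Form the probes, and compute $\Ball^{t+1}$ and $\Op^{t+1}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Information theoretic regret bounds}
\begin{asm}\label{a:hold}
There are $L,\tau,\Lambda_{\max}\ge0$, $\alpha\in(0,2]$ and $r\in(0,\infty]$ such that every $K=K(\Theta)$ satisfies $\Lambda[K]\le\Lambda_{\max}$, $\hat\Lambda[K]\le\Lambda[K]+\tau$, and
\[
\Lambda[K]-\hat\Lambda[A]\le L\|A-K\|_\HS^\alpha\qquad\text{whenever }\|A-K\|_\HS\le r.
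\]
\end{asm}
\begin{remark}[On Assumption \ref{a:hold}]
Assumption 4 of \citet{ohnishi} implies this one with $\hat\Lambda=\Lambda$, $\tau=0$, $r=1$ and the same $L,\alpha,\Lambda_{\max}$. The algorithm does not need to know these constants.
\end{remark}

Let $C_t\ge0$ be the smallest eigenvalue of $\sum_nz^t_{0,n}(z^t_{0,n})^\top$, and let $G_t:=\sum_n(H^t_n-1)$.

\begin{asm}\label{a:exc}
There are constants $N\le H$ and $\nu>0$ such that $N^t\le N$, $\sum_nH^t_n\le H$ and $C_t+G_t\ge\nu$ for all $t$.
\end{asm}
\begin{remark}[On Assumption \ref{a:exc}]
Assumption 5 of \citet{ohnishi} bounds $C_t$ itself from below. Here, one trajectory of length $H\ge2$ from an arbitrary state gives $\nu=H-1$. Some condition is needed, since one-step trajectories from $z=0$ reveal nothing about $M^\star$.
\end{remark}

The last assumption is Assumption 6 of \citet{ohnishi}.
\begin{asm}\label{a:mom}
For all $t$ and $\Theta$, $\sum_n\E\big[(\sum_{h\in[H_n^t]}\mathsf c^t(x_{h,n}))^2\mid\Theta,x^t_{0,n}\big]\le V_{\max}$.
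\end{asm}

The bound involves two information gains. The first concerns the parameters alone. Fix a finite $\gamma$ and define $b$ by
\begin{equation}\label{eq:gamma}
\gamma\ge\sup_{\Theta_0,\dots,\Theta_{T-1}}\log\det\Big(I+\nu B^2\sum_{t\in[T]}\Psi(\Theta_t)\Psi(\Theta_t)^\dagger\Big),\qquad \iota:=2\log(2TH),\qquad b:=c_\star(\gamma+d+\iota),
\end{equation}
where $c_\star$ is a sufficiently large absolute constant. The second is the total gain $\Gamma$ of the least squares ellipsoid over the run (Appendix \ref{app:def}). We set $\beta:=2(\Gamma+d+2\iota)$ and $\tilde d_q:=(\E\beta^q)^{1/q}$.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{a:model} to \ref{a:mom}, Algorithm \ref{alg} satisfies
\[
\E[\Reg_T]\le c\left[L\Big(\frac{\gamma b}{\nu}\Big)^{\alpha/2}T^{1-\alpha/2}+\sqrt{V_{\max}\,\tilde d_2(\tilde d_2+N)\,T}+\mathrm{Rem}_T\right]+\tau T,
\]
where, with $T_0:=\min\{T,(\tilde d_4+b)^4\}$,
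\[
\mathrm{Rem}_T:=L\Big(\frac{\tilde d_2^{\,2}}{\nu}\Big)^{\alpha/2}T_0^{1-\alpha/2}+\Lambda_{\max}\Big(1+\frac1{\nu r^2}\Big)\tilde d_2^{\,2}.
\]
\end{theorem}

We speak of the {\it finite-dimensional case} when $p<\infty$, $\|\Psi(\Theta)\|\le1$, and the initial states are bounded. Then $\gamma=\tilde O(p)$ and $\tilde d_2\le\tilde d_4=\tilde O(pd)$, with the logarithms given in Lemma \ref{lem:gain}. For $\tau=0$ the theorem reads
\begin{equation}\label{eq:finite}
\E[\Reg_T]\le\tilde O\left(L\Big(\frac{p(p+d)}{\nu}\Big)^{\alpha/2}T^{1-\alpha/2}+\sqrt{V_{\max}\,pd\,(pd+N)\,T}\right)+\operatorname{polylog}(T),
\end{equation}
where the coefficient of the last term depends on the other parameters.

We now turn to eigenvalue costs. Let $m(A)$ be the size of the largest Jordan block of $A$. Let $\kappa(A)$ be the minimum of $\|P\|\|P^{-1}\|$ over all $P$ for which $P^{-1}AP$ is in Jordan form.

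\begin{prop}[Hoffman--Wielandt inequality for defective matrices]\label{prop:jordan}
Let $A,A'\in\mathbb C^{d\times d}$, $k=\kappa(A)\kappa(A')$, $\chi=12d^{3/2}k$ and $s=m(A)+m(A')-1$. Then
\[
\sd(A,A')\le2k\,\|A-A'\|_\HS\qquad\text{if }\|A-A'\|_\HS\le\chi^{-s},
\]
and $\sd(A,A')\le\chi^s\|A-A'\|_\HS$ in all cases.
\end{prop}

A perturbation of size $\varepsilon$ can move the eigenvalues of a Jordan block by $\varepsilon^{1/m}$. The proposition says that the perturbed matrix is then badly conditioned, so the learner can discard it.

\begin{cor}\label{cor:eig}
Consider the finite-dimensional case under Assumptions \ref{a:model}, \ref{a:cost}, \ref{a:exc} and \ref{a:mom}. Let $\Lambda$ be an eigenvalue cost with constant $L_0$, and suppose that $\kappa(K(\Theta))\le\kappa$ and $m(K(\Theta))\le m$ for all $\Theta$.
\begin{enumerate}
\item[(i)] Let $\hat\Lambda[A]=\Lambda[A]$ if $\kappa(A)\le\kappa$ and $m(A)\le m$, and $\hat\Lambda[A]=\infty$ otherwise. Then
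\[
\E[\Reg_T]\le\tilde O\Big(L_0\kappa^2\sqrt{p(p+d)T/\nu}+\sqrt{V_{\max}\,pd\,(pd+N)\,T}\Big)+\operatorname{polylog}(T).
\]
\item[(ii)] The choice $\hat\Lambda[A]=\Lambda[A]+L_0\kappa(A)^{4d}/\sqrt T$ needs neither $\kappa$ nor $m$, and gives $\E[\Reg_T]=\tilde O(\sqrt T)$ when the other parameters are fixed.
\end{enumerate}
\end{cor}
\begin{proof}
We may take $\Lambda_{\max}=\Lambda[0]+L_0\sqrt dB$. For (i), Proposition \ref{prop:jordan} gives Assumption \ref{a:hold} with $\alpha=1$, $L=2L_0\kappa^2$, $\tau=0$ and $r=(12d^{3/2}\kappa^2)^{1-2m}$. For (ii), put $a=(12d^{3/2}\kappa)^{2d}$. The global inequality, $s\le2d$ and $xy\le x^2+y^2$ give
\[
\Lambda[K]-\Lambda[A]\le L_0a\,\kappa(A)^{2d}\|A-K\|_\HS\le L_0\kappa(A)^{4d}/\sqrt T+L_0a^2\sqrt T\,\|A-K\|_\HS^2 .
\]
So Assumption \ref{a:hold} holds with $\alpha=2$, $L=L_0a^2\sqrt T$, $\tau=L_0\kappa^{4d}/\sqrt T$ and $r=\infty$. Apply Theorem \ref{thm:main} in both cases.
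\end{proof}

\subsection{Lower bounds}
Fix $C\ge0$ and an integer $G\ge0$, and let $\mathcal X=\R^d$, $z=x$ and $\mathsf c^t=0$. Let every episode consist of $d$ one-step trajectories from $\sqrt Ce_1,\dots,\sqrt Ce_d$ and one trajectory of $G+1$ steps from $0$. Then $C_t=C$ and $G_t=G$, and we put $\nu=C+G$.

\begin{theorem}\label{thm:lower}
Let $p,d\ge2$ and $T\nu\ge p^2d$. For every algorithm, each statement below holds for some instance of this form with $\dim\mathcal H'=p$, $\|\Psi(\Theta)\|\le1$ and $\|M^\star\|\le2$.
\begin{enumerate}
\item[(a)] For given $L>0$ and $\alpha\in(0,1]$, we have $|\Lambda[A]-\Lambda[A']|\le L\|A-A'\|^\alpha$ for all $A,A'$, $\Lambda_{\max}\le L$, and
\[
\E[\Reg_T]\ge cL\big(p(p+d)/\nu\big)^{\alpha/2}T^{1-\alpha/2}.
\]
\item[(b)] $\Lambda=\rho$, every $K(\Theta)$ is diagonal, and $\E[\Reg_T]\ge cp\sqrt{T/\nu}$.
\item[(c)] Provided that $p\ge2d$: $\Lambda=\rho$ and $\E[\Reg_T]\ge c\,\nu^{-1/(2d)}T^{1-1/(2d)}$.
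\end{enumerate}
\end{theorem}

\begin{remark}[On the order]
By (a) and \eqref{eq:finite}, the minimax regret for H\"older spectrum costs with $\mathsf c^t=0$ is $L(p(p+d)/\nu)^{\alpha/2}T^{1-\alpha/2}$ for large $T$, up to logarithms. By (b), the exponent in Corollary \ref{cor:eig} is optimal. By (c), no $\sqrt T$ bound can be uniform in $\kappa$.
\end{remark}

\subsection{Relations to KS-LC$^3$}
The hypotheses of \citet[Theorem 4.10]{ohnishi} imply ours. Their excitation constant $C$ allows $\nu=C/\sigma^2+G$ for any lower bound $G$ on $G_t$. For $B=\|M^\star\|$, their gains $\gamma_{T,\mathcal A}$ and $\gamma_{2,T,\mathcal A}$ bound the first two moments of $\Gamma$. Their gain $\gamma_{T,\mathcal B}$, at regularizer $1/(\nu B^2)$, equals $2d$ times the supremum in \eqref{eq:gamma}. Since $T_0\le T$, our bound is finite whenever theirs is. With the finite-dimensional gain estimates of their Lemma B.1 and $\sigma=C=1$, the leading terms compare as follows, up to logarithms.
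\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
 & KS-LC$^3$ & Algorithm \ref{alg}\\\hline
Trajectories needed per episode & $d$ & $1$\\
H\"older spectrum cost & $L(pd)^{3/2}T^{1-\alpha/2}$ & $L(p(p+d)/\nu)^{\alpha/2}T^{1-\alpha/2}$\\
Spectral radius, $\kappa<\infty$ & $\kappa d^{5/2}(pd)^{3/2}T^{1-1/(2m)}$ & $\kappa^2\sqrt{p(p+d)T/\nu}$\\
Cumulative cost & $\sqrt{HV_{\max}pd(pd+H)T}$ & $\sqrt{V_{\max}pd(pd+N)T}$
\end{tabular}
\end{center}

\section{Discussion and conclusion}
We determined the minimax rate for learning a H\"older cost of the Koopman operator. Exciting initial states and long trajectories are interchangeable, since the rate depends on them only through $C_t+G_t$. The exponent $1-\alpha/2$ is unavoidable for general H\"older costs. Eigenvalue costs with bounded Jordan condition number are easier than their H\"older exponent suggests, and admit $\tilde O(\sqrt T)$ regret.

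\section{Limitations}
First, our optimality statement concerns the spectrum cost. We do not claim that the cumulative cost term or the factor $\kappa^2$ is optimal.
Second, the remainder can dominate for small $T$. In Corollary \ref{cor:eig}(i) its coefficient is exponential in $m$, and in (ii) the leading constant is exponential in $d$.
Lastly, the algorithm takes $T$, $H$ and $\nu$ as inputs. Like KS-LC$^3$, it relies on an exactly invariant feature space, Gaussian noise and a planning oracle.

\appendix
\section{Definitions of the values}\label{app:def}
Throughout, $\lambda:=B^{-2}$.

\paragraph{The ellipsoid.}
Number all transitions $k=1,2,\dots$, episode by episode and then trajectory by trajectory. As an exception, if $C_t\ge\nu/2$, the first transitions of all trajectories of episode $t$ precede its other transitions. Let transition $k$ go from $z_k$ to $z_k'$ under the feature map $\Psi_k$. On the Hilbert--Schmidt maps $M:\R^d\to\mathcal H'$, define $\mathcal A_kM:=\Psi_k^\dagger Mz_k$ and
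\begin{gather*}
\Sigma_k:=\lambda I+\sum_{i<k}\mathcal A_i^\dagger\mathcal A_i,\qquad \bar M_k:=\Sigma_k^{-1}\sum_{i<k}\mathcal A_i^\dagger z_i',\qquad\Gamma_k:=\log\det(\Sigma_k/\lambda),\\
\beta_k:=2(\Gamma_k+d+2\iota),\qquad\Ball_k:=\{M:\|M-\bar M_k\|_{\Sigma_k}^2\le\beta_k\}.
\end{gather*}
The values after the last episode are $\Gamma$ and $\beta$.

\paragraph{The probes.}
If $C_t\ge\nu/2$, episode $t$ has one {\it initial probe}, which is always accepted. The probe and its nominal weight are
\[
Y=\Big(\sum_nz^t_{1,n}(z^t_{0,n})^\top\Big)\Big(\sum_nz^t_{0,n}(z^t_{0,n})^\top\Big)^{-1},\qquad\bar w=\nu/4.
\]
Otherwise $G_t>\nu/2$. We then cut trajectory $n$ into $\lfloor H_n^t/2\rfloor$ disjoint pairs of consecutive transitions. This gives $P_t\ge G_t/2>\nu/4$ pairs, each with nominal weight $\bar w=\nu/(4P_t)\le1$. Consider a pair $z\to z'\to z''$ made of transitions $k$ and $k+1$. Its probe is \eqref{eq:probe} with $\bar K=\Psi_k^\dagger\bar M_k$. It is accepted if every $D$ in $\mathcal D_k:=\{\Psi_k^\dagger(M-\bar M_k):M\in\Ball_k\}$ satisfies
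\begin{equation}\label{eq:accept}
\|Dz\|\le1,\qquad\|D\|\le1/\beta_k,\qquad\|D\bar Kz\|\le1/\beta_k.
\end{equation}
This test does not involve $z'$ or $z''$. In both cases, the nominal weights of an episode sum to $\nu/4$.

\paragraph{The operator norm ball.}
Number the probes $Y_1,Y_2,\dots$, and let $\Psi_{(j)}$ be the feature map of probe $j$. Start from $V_0=\lambda I$ and $\tilde M_0=0$. A rejected probe has weight $w_j=0$, and an accepted one has
\[
w_j:=\min\big\{\bar w_j,\ b^{-3}\|V_{j-1}^{-1/2}\Psi_{(j)}\|_\HS^{-2}\big\}.
\]
Define
\[
V_j:=V_{j-1}+w_j\Psi_{(j)}\Psi_{(j)}^\dagger,\quad\tilde M_j:=V_j^{-1}\sum_{i\le j}w_i\Psi_{(i)}Y_i,\quad\Op_j:=\{M:\|V_j^{1/2}(M-\tilde M_j)\|^2\le b\}.
\]
By \eqref{eq:gamma}, $\log\det(V_j/\lambda)\le\gamma$ for all $j$. A superscript $t$, as in $\Ball^t$, $\Op^t$, $V^t$ and $\Gamma^t$, denotes the value at the start of episode $t$.

\begin{lemma}\label{lem:gain}
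Let $p<\infty$, $\|\Psi(\Theta)\|\le1$ and $\|z^t_{0,n}\|\le z_{\max}$. Put $K_{\max}:=\sup_\Theta\max_{0\le h\le H}\|K(\Theta)^h\|\le\max\{1,B\}^H$. Then one may take $\gamma=p\log(1+\nu B^2T)$, and
\[
\tilde d_4\le c\,pd\log\big(2(1+B)(1+z_{\max})K_{\max}dHT\big).
\]
\end{lemma}
\begin{proof}
Bounding every eigenvalue by the operator norm gives the claim on $\gamma$, and also $\Gamma\le pd\log W$ for $W=1+B^2\sum_k\|z_k\|^2$. We have $\E W\le1+B^2THK_{\max}^2(z_{\max}^2+Hd)$. Markov's inequality gives $\Pr(\log W>\log\E W+x)\le e^{-x}$, and integrating this tail proves the claim.
\end{proof}

\section{Proof of Proposition \ref{prop:jordan}}
\citet{elsner} proved that for every invertible complex matrix $S$ there is a doubly stochastic matrix $W$ with $W_{ij}\le\|S^{-1}\|^2|S_{ij}|^2$. By Birkhoff's theorem, for any numbers $\delta_{ij}$,
\begin{equation}\label{eq:EF}
\min_\pi\sum_i|\delta_{i\pi(i)}|^2\le\|S^{-1}\|^2\sum_{i,j}|\delta_{ij}S_{ij}|^2.
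\end{equation}

Write $A=PJP^{-1}$ and $A'=P'J'P'^{-1}$ with optimally conditioned Jordan bases, which exist by compactness. Put $\varepsilon=\|A-A'\|_\HS$, $X=\|P'^{-1}P\|\,P^{-1}P'$ and $F=JX-XJ'$. Since $F=\|P'^{-1}P\|\,P^{-1}(A-A')P'$,
\[
\|X^{-1}\|=1,\qquad\|X\|\le k,\qquad\|F\|_\HS\le k\varepsilon.
\]
Split $J=\mathsf D+\mathsf N$ and $J'=\mathsf D'+\mathsf N'$ into diagonal and nilpotent parts. Let block $i$ of $J$ be $\mu_iI+\mathsf N_i$, of size $m_i$, and let block $j$ of $J'$ be $\mu_j'I+\mathsf N'_j$, of size $m_j'$. Partition $X$ and $F$ accordingly. With $\delta_{ij}=\mu_i-\mu_j'$ and $\mathcal T_{ij}Z=\mathsf N_iZ-Z\mathsf N_j'$,
\begin{equation}\label{eq:block}
F_{ij}=\delta_{ij}X_{ij}+\mathcal T_{ij}X_{ij}.
\end{equation}

\paragraph{Step 1: $X$ nearly intertwines the diagonal parts.}
The map $\mathcal T_{ij}$ has norm at most $2$ with respect to $\|\cdot\|_\HS$, and $\mathcal T_{ij}^s=0$. Let $\theta=1/(4d^{3/2}k)$, so that $2/\theta\le\chi$. If $|\delta_{ij}|\ge\theta$, then
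\[
\|\delta_{ij}X_{ij}\|_\HS=\Big\|\sum_{l=0}^{s-1}(-\mathcal T_{ij}/\delta_{ij})^lF_{ij}\Big\|_\HS\le2\chi^{s-1}\|F_{ij}\|_\HS.
\]
Otherwise $\|\delta_{ij}X_{ij}\|_\HS\le\theta\|X_{ij}\|_\HS$. As $\|X\|_\HS\le\sqrt dk$, we obtain
\begin{equation}\label{eq:diag}
\|\mathsf DX-X\mathsf D'\|_\HS\le2k\chi^{s-1}\varepsilon+\frac1{4d}.
\end{equation}
If $\varepsilon>\chi^{-s}$, the right side is at most $\chi^s\varepsilon$, and \eqref{eq:EF} with $S=X$ gives $\sd(A,A')\le\chi^s\varepsilon$. Since $2k\le\chi^s$, it remains to prove the first claim. So let $\varepsilon\le\chi^{-s}$. Then \eqref{eq:diag} yields
\begin{equation}\label{eq:nil}
\|\mathsf NX-X\mathsf N'\|_\HS\le\|F\|_\HS+\|\mathsf DX-X\mathsf D'\|_\HS\le\frac{3k}{\chi}+\frac1{4d}\le\frac1{2d}.
\end{equation}

\paragraph{Step 2: an exact intertwiner of the nilpotent parts.}
We claim that every $Z$ is within Hilbert--Schmidt distance $d\|\mathcal T_{ij}Z\|_\HS$ of $\ker\mathcal T_{ij}$. Indeed, $(\mathcal T_{ij}Z)_{u,v}=Z_{u+1,v}-Z_{u,v-1}$, where entries out of range are zero. Each output entry therefore depends on a single diagonal of $Z$.

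The outputs of a diagonal $(y_1,\dots,y_l)$ are all the differences $y_{u+1}-y_u$, and possibly some of $\pm y_1,\pm y_l$. Let $\omega$ be their Euclidean norm. If an end entry occurs, then $|y_u|\le\sqrt l\,\omega$ for all $u$. If none occurs, constants on this diagonal lie in the kernel, and $|y_u-y_1|\le\sqrt l\,\omega$. In both cases the diagonal is within $l\omega\le d\omega$ of the kernel. Summing squares over the diagonals proves the claim. Note also that elements of the kernel are constant along diagonals.

Let $X^0_{ij}$ be the orthogonal projection of $X_{ij}$ onto $\ker\mathcal T_{ij}$. Then $\mathsf NX^0=X^0\mathsf N'$, and $\|X-X^0\|\le1/2$ by \eqref{eq:nil}. Hence $X^0$ is invertible and $\|(X^0)^{-1}\|\le2$.

\paragraph{Step 3: matching blocks of equal size.}
The space $\mathcal U_l:=\ker\mathsf N\cap\operatorname{ran}\mathsf N^{l-1}$ is spanned by the first coordinate vectors of the blocks of size at least $l$. Define $\mathcal U_l'$ likewise. Step 2 gives $X^0\mathcal U_l'=\mathcal U_l$ for every $l$. So the restriction $X^0:\mathcal U_1'\to\mathcal U_1$ is block triangular, with square diagonal blocks
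\[
S_l:=\big((X^0_{ij})_{1,1}\big)_{i,j:\ m_i=m'_j=l}.
\]
Its inverse has diagonal blocks $S_l^{-1}$, so $\|S_l^{-1}\|\le2$.

Let $m_i=m_j'=l$. Then $I_l\in\ker\mathcal T_{ij}$, so $\tr X_{ij}=\tr X^0_{ij}=l(S_l)_{ij}$. Moreover, $\mathcal T_{ij}X_{ij}$ is a commutator and has trace zero. By \eqref{eq:block}, $\tr F_{ij}=l\,\delta_{ij}(S_l)_{ij}$. Applying \eqref{eq:EF} to each $S_l$, we conclude that
\[
\sd(A,A')^2\le4\sum_ll\sum_{m_i=m_j'=l}|\delta_{ij}(S_l)_{ij}|^2=4\sum_l\sum_{m_i=m_j'=l}\frac{|\tr F_{ij}|^2}{l}\le4\|F\|_\HS^2\le4k^2\varepsilon^2.\qquad\square
\]

\section{Regret analysis}
Assumptions \ref{a:model} to \ref{a:mom} are in force. We use the standard potential inequality. If $U'=U+\sum_iA_i^\dagger A_i$ with $U\succeq\lambda I$ and finitely many $A_i$ of finite rank, then
\begin{equation}\label{eq:pot}
\min\Big\{1,\sum_i\|A_iU^{-1/2}\|_\HS^2\Big\}\le2\log\det(U^{-1/2}U'U^{-1/2}).
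\end{equation}
It follows from $\det(I+S)\ge1+\tr S$ for $S\succeq0$. In particular, for $k<k'$,
\begin{equation}\label{eq:pot2}
\|W\|^2_{\Sigma_k}\le a\quad\Longrightarrow\quad\min\Big\{1,\frac1a\sum_{k\le i<k'}\|\mathcal A_iW\|^2\Big\}\le2(\Gamma_{k'}-\Gamma_k).
\end{equation}

We also use the self-normalized bound of \citet[Theorem 1]{aps}, in its Hilbert space form \citep[Chapter 3]{ay}. Let $f_i$ be predictable vectors, let $g_i$ be conditionally standard Gaussian, and put $U_n=\lambda I+\sum_{i\le n}f_if_i^\dagger$. Then, with probability at least $1-e^{-\iota}$,
\[
\Big\|\sum_{i\le n}g_if_i\Big\|^2_{U_n^{-1}}\le\log\det(U_n/\lambda)+2\iota\qquad\text{for all }n.
\]
Apply it to the features $\Psi_ke_iz_k^\top$, revealing the noise one coordinate at a time. Since $\lambda\|M^\star\|_\HS^2\le d$, we get $\|\bar M_k-M^\star\|_{\Sigma_k}\le\sqrt d+\sqrt{\Gamma_k+2\iota}$. Hence the event
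\[
\mathcal E_{\rm LS}:=\{M^\star\in\Ball_k\text{ for all }k\}
\]
has probability at least $1-e^{-\iota}$.

\subsection{The operator norm ball}
\begin{lemma}\label{lem:conc}
Let $(\mathcal G_j)$ be a filtration. For $j\le TH$, let $X_j:\R^d\to\mathcal H'$ be $\mathcal G_j$-measurable and let $\Xi_j\in\R^{d\times d}$ be $\mathcal G_{j+1}$-measurable. Put $V_j=\lambda I+\sum_{i\le j}X_iX_i^\dagger$. Suppose that $\ell_j:=\|V_{j-1}^{-1/2}X_j\|_\HS^2\le b^{-3}$ and $\log\det(V_j/\lambda)\le\gamma$. Suppose also that $\E[\Xi_j\mid\mathcal G_j]=0$ and
\begin{equation}\label{eq:subexp}
\E\big[|u^\top\Xi_jv|^q\mid\mathcal G_j\big]^{1/q}\le c_0q\qquad\text{for all unit vectors }u,v\text{ and all }q\ge1.
\end{equation}
If $c_\star$ is large enough in terms of $c_0$, then with probability at least $1-(TH+2)e^{-\iota}$,
\[
\Big\|V_j^{-1/2}\sum_{i\le j}X_i\Xi_i\Big\|\le\sqrt b/3\qquad\text{for all }j.
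\]
\end{lemma}
\begin{proof}
By \eqref{eq:pot}, $\sum_j\ell_j\le2\gamma$. By \eqref{eq:subexp} and \citet[Proposition 2.7.1]{vershynin}, there is $c_1\ge1$ such that $\E[e^{y^\top\Xi_jv}\mid\mathcal G_j]\le e^{c_1\|y\|^2}$ for unit $v$ and $\|y\|\le1/c_1$.

Expand $\|V_{j-1}^{-1/2}X_j\Xi_j\|_\HS^2$ in the singular vectors of $V_{j-1}^{-1/2}X_j$. Minkowski's inequality bounds its conditional $L^\iota$ norm by $(2c_0\iota)^2d\,\ell_j\le1/e$. By Markov's inequality, outside an event of probability $THe^{-\iota}$,
\begin{equation}\label{eq:small}
\|V_{j-1}^{-1/2}X_j\Xi_j\|\le1\qquad\text{for all }j.
\end{equation}

Fix a unit vector $v$, and put
\[
\xi_j=\Xi_jv,\quad S_j=\sum_{i\le j}X_i\xi_i,\quad Z_j=\|S_j\|^2_{V_j^{-1}},\quad y_j=X_j^\dagger V_j^{-1}S_{j-1},\quad q_j=\|V_{j-1}^{-1/2}X_j\xi_j\|^2.
\]
With $f=V_j^{-1}S_{j-1}$, we have $Z_{j-1}\ge2\langle S_{j-1},f\rangle-\|f\|_{V_{j-1}}^2=\|S_{j-1}\|^2_{V_j^{-1}}+\|y_j\|^2$. Expanding $Z_j$ therefore gives
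\begin{equation}\label{eq:rec}
Z_j\le Z_{j-1}+\big(2y_j^\top\xi_j-\|y_j\|^2\big)+q_j.
\end{equation}
Both of the processes
\[
\exp\Big(\frac1{4c_1}\sum_{i\le j}(2y_i^\top\xi_i-\|y_i\|^2)\one\{\|y_i\|\le1\}\Big),\qquad\exp\Big(\sum_{i\le j}\big(\min\{q_i,1\}-8c_0^2\ell_i\big)\Big)
\]
are supermartingales. For the first, use the exponential bound with $y=y_i/(2c_1)$. For the second, use $e^a\le1+2a$ on $[0,1]$ and $\E[q_i\mid\mathcal G_i]\le4c_0^2\ell_i$. Let $x=d\log5+\iota$. By Ville's inequality, both stay below $e^x$ with probability at least $1-2e^{-x}$.

On this event and \eqref{eq:small}, we show $Z_j\le b/36$ by induction. If it holds for all indices below $j$, then $\|y_i\|^2\le\ell_iZ_{i-1}\le1$ for all $i\le j$. Summing \eqref{eq:rec} gives $Z_j\le(4c_1+1)x+16c_0^2\gamma\le b/36$.

Finally, take a union bound over a $1/2$-net of the sphere with at most $5^d$ points. The operator norm is at most twice the maximum over the net.
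\end{proof}

\begin{lemma}\label{lem:conf}
With probability at least $1-1/(TH)$, $M^\star\in\Ball^t\cap\Op^t$ for all $t$.
\end{lemma}
\begin{proof}
Let $\mathcal G_j$ be the history just before the first noise that probe $j$ uses. Then $X_j:=\sqrt{w_j}\Psi_{(j)}$ is $\mathcal G_j$-measurable and $\ell_j\le b^{-3}$. Call probe $j$ {\it valid} if it is an initial probe, or an accepted pair starting at a transition $k$ with $M^\star\in\Ball_k$. Validity is also $\mathcal G_j$-measurable. For a valid probe, put $K=\Psi_{(j)}^\dagger M^\star$ and
\[
R_j:=\E[Y_j\mid\mathcal G_j]-K,\qquad\Xi_j:=\sqrt{w_j}\,(Y_j-K-R_j).
\]
For other probes put $R_j=\Xi_j=0$, and pad all sequences with zeros to length $TH$.

For an initial probe, $R_j=0$, and $u^\top\Xi_jv$ is centered Gaussian with variance at most $w_j/C_t\le1/2$.

For a valid pair with noises $\epsilon,\epsilon'$, let $D=K-\bar K\in\mathcal D_k$. The residuals are
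\[
z'-\bar Kz=\epsilon+Dz,\qquad z''-\bar Kz'=\epsilon'+D\epsilon+DKz,
\]
so $R_j=(DKz)(Dz)^\top$. By \eqref{eq:accept}, $\|DKz\|\le\|D\bar Kz\|+\|D\|\|Dz\|\le2/\beta_k\le1$. Thus the projection of either residual on a unit vector is Gaussian, with mean at most $1$ in absolute value and variance at most $2$. As $w_j\le1$, Cauchy--Schwarz gives \eqref{eq:subexp} with an absolute $c_0$. So Lemma \ref{lem:conc} applies.

Next we bound the total bias. Put $a_k=\|Dz\|^2/(2\beta_k)\le1$ if a valid pair starts at $k$, and $a_k=0$ otherwise. By \eqref{eq:pot2}, $a_k\le\Gamma_{k+1}-\Gamma_k$, so $\beta_k\ge1+\sum_{i<k}a_i$. Using $a\le2\log(1+a)$ on $[0,1]$,
\[
\sum_jw_j\|R_j\|^2\le8\sum_k\frac{a_k}{\beta_k}\le16\log\Big(1+\sum_ka_k\Big)\le16\iota.
\]
On $\mathcal E_{\rm LS}$ every accepted probe is valid, and hence
\[
V_j^{1/2}(\tilde M_j-M^\star)=-\lambda V_j^{-1/2}M^\star+V_j^{-1/2}\sum_{i\le j}X_i\sqrt{w_i}R_i+V_j^{-1/2}\sum_{i\le j}X_i\Xi_i.
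\]
The first term has norm at most $1$. The second has norm at most $4\sqrt\iota$, because $V_j^{-1/2}[X_1,\dots,X_j]$ is a contraction. The third has norm at most $\sqrt b/3$ on the event of Lemma \ref{lem:conc}. The sum is at most $\sqrt b$, and the failure probability is at most $(TH+3)e^{-\iota}\le1/(TH)$.
\end{proof}

Call an episode {\it regular} if each of its probes has $w_j=\bar w_j$. Let $\mathcal I$ be the set of the other episodes.

\begin{lemma}\label{lem:irr}
$\E|\mathcal I|\le cT_0$.
\end{lemma}
\begin{proof}
An accepted probe with $w_j<\bar w_j$ has $\ell_j=b^{-3}$. Since $\sum_j\ell_j\le2\gamma$, there are at most $2\gamma b^3$ of these.

Consider a rejected pair starting at $k$, with $M^\star\in\Ball_k$. Let $\E_k$ denote expectation given the history before the noise of transition $k$. We claim that
\begin{equation}\label{eq:rej}
\E_k[\Gamma_{k+2}-\Gamma_k]\ge1/(64\beta_k^3).
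\end{equation}
If some $D\in\mathcal D_k$ has $\|Dz\|>1$, this follows from \eqref{eq:pot2}. Otherwise $\|(K-\bar K)z\|\le1$, and there are $D\in\mathcal D_k$ and a unit vector $u$ such that $f=D^\top u$ satisfies $\max\{\|f\|,|f^\top\bar Kz|\}>1/\beta_k$. The variable $f^\top z'$ is Gaussian with standard deviation $\|f\|$, and its mean is within $\|f\|$ of $f^\top\bar Kz$. So either its standard deviation or the absolute value of its mean is at least $1/(2\beta_k)$. In both cases, $\|Dz'\|\ge|f^\top z'|\ge1/(4\beta_k)$ with probability at least $1/2$. Now \eqref{eq:pot2} gives \eqref{eq:rej}.

The pairs are disjoint and $\beta_k\le\beta$. By \eqref{eq:rej}, the expected number of such rejected pairs is at most $64\E[\beta^3\Gamma]\le32\tilde d_4^{\,4}$. Thus $\E|\mathcal I|\le2\gamma b^3+32\tilde d_4^{\,4}+Te^{-\iota}$. Also $|\mathcal I|\le T$.
\end{proof}

\subsection{Two lemmas on a single episode}
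Condition on the start of episode $t$, and fix $\Delta\in\R^{d\times d}$. Put $Q_n=\sum_{h\in[H_n^t]}\|\Delta z^t_{h,n}\|^2$ and $Q=\sum_nQ_n$.

\begin{lemma}[Self-excitation]\label{lem:exc}
$\min\{1,\nu\|\Delta\|_\HS^2\}\le3\,\E\min\{1,Q\}$.
\end{lemma}
\begin{proof}
Let $x=\|\Delta\|_\HS^2$. Let $s_i$ be the singular values of $\Delta$, and let $\mu_i$ be the coordinates of a vector $\mu$ in the right singular basis. For $\epsilon\sim\mathcal N(0,I)$,
\[
\E e^{-\|\Delta(\mu+\epsilon)\|^2}=\prod_i(1+2s_i^2)^{-1/2}e^{-s_i^2\mu_i^2/(1+2s_i^2)}\le(1+2x)^{-1/2}.
\]
Apply this conditionally to each of the $G_t$ non-initial states in $Q$, from last to first. The initial states contribute at least $C_tx$ to $Q$. Hence
\[
\E e^{-Q}\le e^{-C_tx}(1+2x)^{-G_t/2}\le(1+2\nu x)^{-1/2}.
\]
The claim follows from $\min\{1,Q\}\ge1-e^{-Q}$ and $1-(1+2a)^{-1/2}\ge\min\{1,a\}/3$.
\end{proof}

\begin{lemma}\label{lem:sim}
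If $\Delta=\Psi(\Theta^t)^\dagger(M-M^\star)$, then
\[
J^{\Theta^t}(X_0^t;\mathsf c^t)-J^{\Theta^t}(X_0^t;M;\mathsf c^t)\le\sqrt{3V_{\max}\,\E\min\{N,Q\}}.
\]
\end{lemma}
\begin{proof}
Consider trajectory $n$, with cumulative cost $f_n\ge0$. Its likelihood ratio under $M$ against $M^\star$ is $e^{S-Q_n/2}$, where $S=\sum_h\langle\Delta z_h,\epsilon_h\rangle$. Its contribution to the left side is
\[
\E\big[f_n(1-e^{S-Q_n/2})\big]\le(\E f_n^2)^{1/2}\big(\E\min\{1,(S-Q_n/2)^2\}\big)^{1/2}.
\]
Let $S'$ keep only the terms of $S$ with $\sum_{i\le h}\|\Delta z_i\|^2\le1$. This condition is predictable, so $\E S'^2\le\E\min\{1,Q_n\}$. Also $S=S'$ when $Q_n\le1$. Therefore
\[
\E\min\{1,(S-Q_n/2)^2\}\le\Pr(Q_n>1)+\tfrac12\E[Q_n^2\one\{Q_n\le1\}]+2\E S'^2\le3\E\min\{1,Q_n\}.
\]
Sum over $n$ with Cauchy--Schwarz, Assumption \ref{a:mom}, and $\sum_n\min\{1,Q_n\}\le\min\{N,Q\}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
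Let $\mathcal E^t$ be the event $M^\star\in\Ball^t\cap\Op^t$, which is determined at the start of episode $t$. The conditional expected regret of any episode is at most $\Lambda_{\max}+\sqrt{NV_{\max}}$. By Lemma \ref{lem:conf}, the episodes in which $\mathcal E^t$ fails contribute at most $\Lambda_{\max}+\sqrt{V_{\max}}$ in total.

On $\mathcal E^t$, the model $M^\star$ is feasible in line 3. Since $\hat\Lambda[K(\Theta)]\le\Lambda[K(\Theta)]+\tau$, the conditional expected regret is at most
\[
\tau+\underbrace{\Lambda[K(\Theta^t)]-\hat\Lambda[\Psi(\Theta^t)^\dagger\hat M^t]}_{{\rm term}_1}+\underbrace{J^{\Theta^t}(X_0^t;\mathsf c^t)-J^{\Theta^t}(X_0^t;\hat M^t;\mathsf c^t)}_{{\rm term}_2}.
\]
Put $\Delta_t=\Psi(\Theta^t)^\dagger(\hat M^t-M^\star)$ on $\mathcal E^t$, and $\Delta_t=0$ otherwise. Let $Q^t$ be the corresponding $Q$, and let $u_t=\min\{1,\nu\|\Delta_t\|_\HS^2\}$. On $\mathcal E^t$ both models lie in $\Ball^t$. So \eqref{eq:pot2} gives $\min\{a,Q^t\}\le2\max\{a,4\beta\}(\Gamma^{t+1}-\Gamma^t)$ for every $a>0$. As $2\Gamma\le\beta$,
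\begin{equation}\label{eq:Q}
\sum_t\min\{a,Q^t\}\le\beta\max\{a,4\beta\}.
\end{equation}

\paragraph{The cumulative cost.}
Lemma \ref{lem:sim}, Cauchy--Schwarz and \eqref{eq:Q} with $a=N$ give
\[
\E\sum_t\one_{\mathcal E^t}\,{\rm term}_2\le\sqrt{3V_{\max}T(N\tilde d_2+4\tilde d_2^{\,2})}.
\]

\paragraph{The spectrum cost.}
On $\mathcal E^t$, if $\|\Delta_t\|_\HS\le\min\{r,\nu^{-1/2}\}$, then ${\rm term}_1\le L(u_t/\nu)^{\alpha/2}$. Otherwise $u_t\ge\min\{1,\nu r^2\}$ and ${\rm term}_1\le\Lambda_{\max}$. Hence
\begin{equation}\label{eq:t1}
\one_{\mathcal E^t}\,{\rm term}_1\le L\nu^{-\alpha/2}u_t^{\alpha/2}+\Lambda_{\max}\Big(1+\frac1{\nu r^2}\Big)u_t.
\end{equation}
Lemma \ref{lem:exc} and \eqref{eq:Q} with $a=1$ give the coarse bound
\begin{equation}\label{eq:coarse}
\E\sum_tu_t\le12\,\tilde d_2^{\,2}.
\end{equation}
On $\mathcal E^t$ both models also lie in $\Op^t$, so $\|\Delta_t\|_\HS^2\le4b\,\|\Psi(\Theta^t)^\dagger(V^t)^{-1/2}\|_\HS^2$. In a regular episode, $V^{t+1}=V^t+\frac\nu4\Psi(\Theta^t)\Psi(\Theta^t)^\dagger$. By \eqref{eq:pot},
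\[
\sum_{t\notin\mathcal I}u_t\le32b\sum_t\big(\log\det(V^{t+1}/\lambda)-\log\det(V^t/\lambda)\big)\le32b\gamma.
\]
Apply H\"older's inequality separately to the regular and the irregular episodes. With \eqref{eq:coarse} and Lemma \ref{lem:irr},
\[
\E\sum_tu_t^{\alpha/2}\le(32b\gamma)^{\alpha/2}T^{1-\alpha/2}+(12\tilde d_2^{\,2})^{\alpha/2}(cT_0)^{1-\alpha/2}.
\]
Insert this and \eqref{eq:coarse} into \eqref{eq:t1}, and add the other contributions. The failure term is absorbed because $\tilde d_2\ge1$. \hfill$\square$

\section{Proof of Theorem \ref{thm:lower}}
We give three constructions. The better of the first two proves (a), since $p(p+d)\le2\max\{p^2,pd\}$. By the chain rule, the Kullback--Leibler divergence between the laws of the whole interaction under two models $K,K'$ is
\begin{equation}\label{eq:KL}
\frac12\,\E_K\sum_{t,n}\sum_{h\in[H_n^t]}\|(K(\Theta^t)-K'(\Theta^t))z^t_{h,n}\|^2.
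\end{equation}

\paragraph{The term $p^2$, and part (b).}
Let $q=\lfloor p/2\rfloor$ and $\varepsilon=q/(2\sqrt{T\nu})\le1/2$. Take orthonormal vectors $f_{i,0},f_{i,1}\in\R^p$ for $1\le i\le q$, and let $\Pi=\{0,1\}^q$. For $a\in\Pi$ and an unknown $\theta\in\{0,1\}^q$, set
\[
\Psi(a)=\frac1{\sqrt q}\sum_if_{i,a_i}e_1^\top,\qquad M_\theta=\frac\varepsilon{\sqrt q}\sum_if_{i,1-\theta_i}e_1^\top,\qquad\Lambda[A]=L|A_{11}|^\alpha.
\]
Then $K(a)=\varepsilon\,\delta(a,\theta)e_1e_1^\top$, where $\delta(a,\theta)$ is the fraction of coordinates in which $a$ and $\theta$ differ. The optimal cost is zero.

On the long trajectory, $\E(e_1^\top z_h)^2\le4/3$. Flipping one bit of $\theta$ changes $K_{11}$ by $\varepsilon/q$. So \eqref{eq:KL} is at most $\frac12(\varepsilon/q)^2T(C+4G/3)\le1/6$, and Pinsker's inequality bounds the total variation by $1/2$. For uniform $\theta$, each bit of each action is thus wrong with probability at least $1/4$. Since $\delta^\alpha\ge\delta$, the average regret is at least
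\[
L\varepsilon^\alpha T/4\ge cL(p^2/\nu)^{\alpha/2}T^{1-\alpha/2}.
\]
On these models $\rho(K)=|K_{11}|$, so the same argument proves (b).

\paragraph{The term $pd$.}
Let $\Pi=\{1,\dots,p\}$ and $\Psi(i)=e_ie_1^\top\in\R^{p\times d}$. If $M^\star$ has rows $\theta_i^\top$, then $K(i)=e_1\theta_i^\top$. Put
\[
n=\Big\lfloor\frac{3T}{2p}\Big\rfloor,\qquad\varrho^2=\frac{p(d-1)}{3T\nu}\le\frac1{3p},\qquad\varepsilon=\frac\varrho{100}.
\]
All rows will lie in the ball of radius $\varrho$ in $e_1^\perp$, so $\|M^\star\|\le1$.

Let $P_\theta$ be the law of $n$ episodes of an action with row $\theta$, and let $\ell_\theta=dP_\theta/dP_0$. After the first step, coordinates $2,\dots,d$ of the state are independent standard Gaussians for every $\theta$. Conditioning on them and integrating the first coordinate gives
\[
\E_{P_0}\ell_\theta^2=e^{nC\|\theta\|^2}(1-2\|\theta\|^2)^{-nG/2}\le e^{2n\nu\varrho^2}\le e^{d-1}.
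\]
By volume comparison, the ball contains $2\mathsf J:=100^{d-1}$ points at mutual distance at least $\varepsilon$. Group them into $\mathsf J$ pairs. Independently for each pair, send a uniformly chosen member to a set $\mathcal S_0$ and the other to a set $\mathcal S_1$. Let $\bar\ell_0$ and $\bar\ell_1$ be the averages of $\ell_\theta$ over the two sets. Cross terms vanish on average over the split, so the mean of $\|\bar\ell_0-\bar\ell_1\|^2_{L^2(P_0)}$ is at most $2e^{d-1}/\mathsf J\le4e/100$. Fix a split that meets this bound. The two mixtures of the $P_\theta$ are then within total variation $\sqrt{e/100}<1/6$.

Define
\[
\Lambda[A]=L\min\{\varepsilon,\operatorname{dist}(A^\top e_1,\mathcal S_1)\}^\alpha.
\]
This cost has the required H\"older property. An action costs $0$ if its row is in $\mathcal S_1$, and $L\varepsilon^\alpha$ if its row is in $\mathcal S_0$.

Under $\mathbb P_0$, draw all rows independently and uniformly from $\mathcal S_0$. Under $\mathbb P_i$, draw row $i$ from $\mathcal S_1$ instead. Let $T_i$ count the plays of action $i$. Some $i$ has $\E_{\mathbb P_0}T_i\le T/p$, and Markov's inequality gives $\mathbb P_0(T_i\le n)\ge1/3$.

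Generate the data of each action in advance. The event $\{T_i\le n\}$ depends only on the first $n$ episodes of action $i$, the data of the other actions, and the learner's randomness. Hence $\mathbb P_i(T_i\le n)\ge1/6$. Since $n\le3T/4$, the expected regret under $\mathbb P_i$ is at least
\[
L\varepsilon^\alpha T/24\ge cL(pd/\nu)^{\alpha/2}T^{1-\alpha/2},
\]
and some model in the support attains this bound.

\paragraph{Part (c).}
Take two actions whose maps $\Psi$ are isometries with orthogonal ranges. Let $\mathsf N$ be the nilpotent Jordan block of size $d$, and let $\varepsilon=1/(2\sqrt{dT\nu})\le1/2$. In one model, the two actions have operators $\mathsf N$ and $\mathsf N+\varepsilon e_de_1^\top$. In the other model, the operators are exchanged. Both models have $\|M^\star\|\le\sqrt2$, and the two spectral radii are $0$ and $\varepsilon^{1/d}$.

The $h$-th power of either operator has norm at most $\varepsilon^{\lfloor h/d\rfloor}$, so $\E(e_1^\top z_h)^2\le4d/3$ on the long trajectory. Thus \eqref{eq:KL} is at most $\frac23\varepsilon^2dT\nu=1/6$. Averaged over the two models, each episode plays the worse action with probability at least $1/4$. The regret in one of them is therefore at least $T\varepsilon^{1/d}/4\ge c\,\nu^{-1/(2d)}T^{1-1/(2d)}$. \hfill$\square$

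\end{document}
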